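# Eigenvalue Likelihood: Optimal Inference and Competitive Learning for High-Dimensional Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalues of a Gaussian sample covariance matrix have a law that depends only on the population eigenvalues. Maximizing this marginal likelihood is a classical method whose guarantees, for general spectra, have been limited to fixed dimension. We analyze it for every sample size $n$ and dimension $d$. Although the likelihood has $d$ parameters, its effective dimension is only $\tilde O(\min\{d,\sqrt n\})$, and this is tight. We deduce that a) the maximizer recovers the population spectrum consistently whenever $d\le n^{1+o(1)}$; b) it fits the law of the sample eigenvalues at the minimax rate, up to logarithmic factors, and estimates every spectral property within twice the error of any sufficiently confident estimator; c) one predictor matches the best rotation-equivariant predictor that knows the spectrum, with optimal average excess KL loss $\tilde\Theta(\min\{d/n,1/\sqrt n\})$.

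## 1 Introduction

Many high-dimensional learning problems ask about only a small part of a large model. A covariance matrix in dimension $d$ has about $d^2/2$ parameters, nearly all of which describe its eigenvectors. Explained variance, effective rank, and entropy depend on its $d$ eigenvalues alone.

Suppose that we want to estimate these eigenvalues from $n$ samples. Ordinary maximum likelihood also fits the eigenvectors, and it returns the sample eigenvalues. These are inconsistent when $d$ is comparable to $n$.

The classical remedy is to integrate the eigenvectors out and maximize the likelihood of the sample eigenvalues (James, 1960; Anderson, 1965; Muirhead, 1982). Its theory treats $d$ as fixed, and in that regime the remedy makes only a lower-order correction. To our knowledge, it has remained open whether the method works where it is needed. Is it consistent for a general spectrum when $d\asymp n$? Is it optimal?

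We answer both questions by determining the effective dimension of the eigenvalue likelihood. The same quantity gives the price of not knowing the spectrum when learning the whole distribution.

### 1.1 Sample Spectra and Their Likelihood

Let $n\ge2$, and let $X\in\mathbb R^{n\times d}$ have independent rows $X_1,\dots,X_n\sim N(0,\Sigma)$. The *spectrum* of $\Sigma$ is its vector $\lambda$ of eigenvalues. After scaling, we assume that it lies in
$$\Theta:=\{\lambda:\ 1\ge\lambda_1\ge\dots\ge\lambda_d\ge1/\kappa\}.$$
Our bounds depend at most logarithmically on $\kappa$. The *sample spectrum* $\ell_1\ge\dots\ge\ell_d$ consists of the eigenvalues of $X^\top X/n$.

Write $\Lambda=\operatorname{diag}(\lambda)$, and let $\varphi_\Lambda$ be the density of $X$ when $\Sigma=\Lambda$. Averaging over the Haar measure on the orthogonal group gives the *eigenvalue likelihood*
$$p_\lambda(x):=\int_{O(d)}\varphi_\Lambda(xU)\,dU .$$
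It depends on $x$ only through $\ell$. Up to a factor free of $\lambda$, it is the density of the nonzero sample eigenvalues under any $\Sigma$ with spectrum $\lambda$.

The *separation* of two spectra is
$$\Delta(\lambda,\lambda'):=-\log\int\min\{p_\lambda,p_{\lambda'}\}.$$
Thus $e^{-\Delta}$ is the least total error of a test between $\lambda$ and $\lambda'$ based on $\ell$.

Our results are stated in terms of
$$K:=\big\lceil\sqrt n\,\log(e\kappa)\big\rceil,\qquad \mathcal H:=\log\binom{d+K}{d}=\tilde\Theta\big(\min\{d,\sqrt n\}\big).$$
Tildes hide factors polylogarithmic in $n$, $d$, and $\kappa$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

A *marginal maximum likelihood estimator* (MMLE) over a class $\mathcal C\subseteq\Theta$ is a measurable function $\hat\lambda$ of $\ell$, with values in $\mathcal C$, such that
$$p_{\hat\lambda}(X)\ge e^{-\mathcal H}\sup_{\lambda\in\mathcal C}p_\lambda(X).$$
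This includes exact maximizers.

### 1.2 Applications and Prior Works

#### Likelihood Inference

James (1960) derived the eigenvalue likelihood, and Anderson (1965) expanded it for fixed $d$ and large $n$; see Muirhead (1982, Chapter 9). In growing dimension, Onatski et al. (2013) analyzed it for a rank-one perturbation of the identity. Guionnet and Zeitouni (2002) found the leading asymptotics of the underlying spherical integral. Rao et al. (2008) pointed out the limits of fixed-dimension theory and used an approximate likelihood of trace moments for spectra with a few distinct values. None of these works bounds the error of the MMLE for a general high-dimensional spectrum.

#### Spectrum Estimation

El Karoui (2008) and Ledoit and Wolf (2015) obtained consistent estimators for $d\asymp n$ by inverting the Marchenko–Pastur equation. Kong and Valiant (2017) used moment estimates to obtain finite-sample bounds, which extend to $n\ll d$ and need only a fourth-moment assumption. For $d\asymp n$, their bound on the average eigenvalue error is $O(\log\log d/\log d)$. All of these estimators were designed for this particular task.

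#### Equivariant Learning

Without a preferred basis, an estimator should commute with rotations of the data. The best such estimator shrinks the sample eigenvalues by a rule that depends on the unknown spectrum. Nonlinear shrinkage aims to match it (Ledoit and Péché, 2011; Ledoit and Wolf, 2015; Lam, 2016). The standard guarantee is asymptotic: under regularity conditions on the spectrum, the excess squared Frobenius loss is $o(d)$ when $d\asymp n$. Donoho et al. (2018) give sharp limits for finitely many spikes.

#### Related Techniques

Several of our tools come from work on discrete distributions, where permutations play the role of rotations. Acharya et al. (2017) showed that maximum likelihood on an invariant statistic with few values competes with every estimator. Han and Shiragur (2021) sharpened this by covering the family of laws of that statistic. Orlitsky and Suresh (2015) studied competition with an oracle restricted by symmetry.

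We divide the parameter range into windows at the scale of the sampling noise, as in Acharya et al. (2013) and Hao and Orlitsky (2020). The latter also convert an entropy bound into a sample-size overhead for maximum likelihood, a step we use in Corollary 1.

The new difficulty is that a window containing $r$ eigenvalues also contains about $r^2/2$ rotation parameters. We show that its cost is $O(\log(1+r))$.

## 2 New Results

We first bound the effective dimension of the eigenvalue likelihood. We then apply the bound to inference about the spectrum and to learning the distribution. All proofs appear in the appendices.

### 2.1 Effective Dimension

Every family of eigenvalue likelihoods is nearly dominated by a bounded number of its own members.

**Theorem 1 (Domination).** *For every nonempty $\mathcal A\subseteq\Theta$ and $\varepsilon\in(0,1]$, there are $\lambda^1,\dots,\lambda^N\in\mathcal A$ with $N\le e^{C\mathcal H}/\varepsilon$, and a function $B\ge0$ with $\int B\le\varepsilon$, such that almost everywhere*
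$$\sup_{\lambda\in\mathcal A}p_\lambda\le2\sum_{i=1}^Np_{\lambda^i}+B .$$

Taking $\mathcal A=\Theta$ and $\varepsilon=1$ gives
$$\log\int\sup_{\lambda\in\Theta}p_\lambda\le C\mathcal H.\tag{1}$$
Counting parameters gives a bound of order $d$, up to logarithms. Once $d$ exceeds $K$, the bound (1) grows only logarithmically with $d$.

### 2.2 Optimality of Maximum Likelihood

**Theorem 2 (Accuracy of the MMLE).** *Let $\hat\lambda$ be an MMLE over $\mathcal C$, and let $\Sigma$ have spectrum $\lambda\in\mathcal C$. For every $u\ge0$,*
$$\Pr\big(\Delta(\lambda,\hat\lambda)\ge u\big)\le e^{C\mathcal H-u/2}.$$

A *spectral property* is a map $f$ from $\mathcal C$ to a metric space with metric $\rho$. The MMLE is computed without knowing $f$, yet it competes with estimators designed for $f$.

**Corollary 1 (Competitiveness).** *Let $f$ be any spectral property.*

1. *Suppose that some estimator using $n$ samples has error at most $\varepsilon$ with probability at least $1-\delta$, for every $\Sigma$ with spectrum in $\mathcal C$. Then for every such $\Sigma$,*
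$$\Pr\big(\rho(f(\hat\lambda),f(\lambda))>2\varepsilon\big)\le e^{C\mathcal H}\sqrt\delta .$$
2. *Suppose instead that some estimator using $m$ samples has error at most $\varepsilon$ with probability at least $2/3$, for every such $\Sigma$. If $n\ge Cm(\mathcal H+\log(1/\delta))$, then the probability displayed above is at most $\delta$.*

No continuity of $f$ is required. The second part shows that $\tilde O(m\min\{m,d\})$ samples always suffice.

The next result shows that Theorem 2 is optimal up to logarithmic factors, even among estimators that see all of $X$. Let
$$k_*:=\min\big\{d,\lfloor c_1\sqrt n/\log n\rfloor\big\},$$
where $c_1$ is a small absolute constant.

**Theorem 3 (Minimal separation).** *Let $\kappa\ge40(1+d/n)$. For every estimator $\tilde\lambda$ with values in $\Theta$, there is a $\Sigma$ with spectrum $\lambda\in\Theta$ such that, with probability at least $1/3$,*
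$$\Delta(\lambda,\tilde\lambda)\ge ck_*-1 .$$

When $d=O(n)$, a constant condition number is enough for this lower bound.

### 2.3 Spectrum Estimation

**Theorem 4 (Consistency).** *Let $\kappa\le e^n$, and let $\hat\lambda$ be an MMLE over $\Theta$. For every $\Sigma$ with spectrum $\lambda\in\Theta$, with probability at least $1-n^{-d}$,*
$$\frac1d\sum_{i=1}^d|\hat\lambda_i-\lambda_i|\le C\min\left\{\frac{\log(2+d/n)}{\log n},\ \sqrt{\frac{d+\log n}{n}}\right\}.$$

The MMLE is therefore consistent whenever $d\le n^{1+o(1)}$. This includes cases where almost all sample eigenvalues are zero. We assume neither a limiting spectrum nor eigenvalue gaps. For Gaussian data with $d\asymp n$, the error is $O(1/\log d)$, which removes the $\log\log d$ factor from the bound of Kong and Valiant (2017).

### 2.4 Competitive Density Estimation

**Definitions.** Write $X^t=(X_1,\dots,X_t)$. A *predictor* $q$ assigns a density $q(\cdot\mid X^t)$ to the next sample. We identify it with the joint density it induces on $X$. Its cumulative risk is
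$$\mathcal R(q,\Sigma):=\sum_{t=0}^{n-1}\mathbb E\,\mathrm{KL}\big(N(0,\Sigma)\,\|\,q(\cdot\mid X^t)\big).$$
A predictor is *equivariant* if rotating the past samples rotates its prediction in the same way. Define
$$\operatorname{Reg}(q,\Sigma):=\mathcal R(q,\Sigma)-\min_{q'\text{ equivariant}}\mathcal R(q',\Sigma).$$
The minimizer may be chosen with knowledge of $\Sigma$.

Let $\eta=c_0/(4\sqrt n)$, with $c_0$ the constant in Lemma 1, and define the *windows*
$$I_w:=\big[(1+\eta)^w,(1+\eta)^{w+1}\big),\qquad w\in\mathbb Z.$$
Let $D_n(\lambda)$ be the number of windows that contain an entry of $\lambda$. On $\Theta$ it is at most $\min\{d,CK\}$.

**Theorem 5 (Optimal regret).** *There is an equivariant predictor $q$, depending only on $n$ and $d$, such that for every $\kappa$ and every $\Sigma$ with spectrum $\lambda\in\Theta$,*
$$\operatorname{Reg}(q,\Sigma)\le C\,D_n(\lambda)\log(1+dK)=\tilde O\big(\min\{d,\sqrt n\}\big).$$
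*Conversely, if $\kappa\ge40(1+d/n)$, every predictor has regret at least $k_*/2$ for some such $\Sigma$.*

The regret per sample vanishes whenever $d$ and $\kappa$ are polynomial in $n$, even if $\Sigma$ itself cannot be learned. If $\Sigma$ has a bounded number of distinct eigenvalues, the total regret is logarithmic.

### 2.5 Competitive Shrinkage

Let $\Sigma_t^\lambda$ be the posterior mean of $U\Lambda U^\top$ given $X^t$, under the Haar prior on $U$. The risk of an equivariant estimator is unchanged by rotating $\Sigma$, so it equals its Bayes risk under this prior. Hence $\Sigma_t^\lambda$ is the exact best equivariant estimator for squared Frobenius loss.

**Theorem 6 (Tracking the optimal shrinker).** *There are equivariant estimators $\hat\Sigma_t(X^t)$, depending only on $n$, $d$, and $\kappa$, with the following property. Let $\Sigma$ have spectrum $\lambda\in\Theta$, and let $T$ be uniform on $\{0,\dots,n-1\}$ and independent of $X$. For $C\mathcal H/n\le\delta\le1$, with probability at least $1-\delta$,*
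$$\big\|\hat\Sigma_T-\Sigma_T^\lambda\big\|_F^2\le\frac C{\delta^2}\Big(1+\frac dn\Big)\frac{\mathcal H}n .$$

The norm here is not divided by $d$. For $d\asymp n$ and fixed $\delta$, the bound is $\tilde O(n^{-1/2})$ for every spectrum, whereas the usual asymptotic guarantee is $o(d)$.

## 3 Extension and Conclusion

### 3.1 Unknown Means and Singular Covariances

If the mean is unknown, $n-1$ orthonormal contrasts of the samples are independent $N(0,\Sigma)$ vectors. Theorems 2 and 4 apply to them.

If the eigenvalues are only known to lie in $[0,1]$, add an independent standard Gaussian vector to each sample and divide by $\sqrt2$. The new spectrum is $(1+\lambda)/2\in[1/2,1]^d$. Applying Theorem 4 with $\kappa=2$ and undoing the shift gives the same error bound, up to a factor of two.

### 3.2 Concluding Remarks

The classical eigenvalue likelihood remains a sound basis for inference in high dimension. Its effective dimension, $\min\{d,\sqrt n\}$ up to logarithms, governs both the accuracy of its maximizer and the cost of matching an equivariant oracle.

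Our results are statistical and concern Gaussian data. We do not give efficient algorithms. Logarithmic gaps remain between the upper and lower bounds, and we claim no matching lower bounds for Theorems 4 and 6. Theorem 6 covers most sample sizes up to $n$; we have not proved it for each fixed sample size.

---

**Organization of the appendices.** Appendix A proves Theorem 1. Appendices B and C derive the remaining upper bounds, and Appendix D proves the lower bounds. We use the following standard facts. Lipschitz constants for matrices refer to the Frobenius norm.

- **(F1)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
- **(F2)** The ordered singular values form a $1$-Lipschitz vector-valued function of a matrix.
- **(F3)** The largest singular value of a standard Gaussian $n\times d$ matrix exceeds $\sqrt n+\sqrt d+t$ with probability at most $e^{-t^2/2}$. For $d\le n$, the smallest is below $\sqrt n-\sqrt d-t$ with at most the same probability.
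- **(F4)** If $r\ge3$, $U$ is Haar on $SO(r)$, and $f$ is $L$-Lipschitz, then $\log\mathbb E e^{f(U)}\le\mathbb Ef(U)+CL^2/r$ (Meckes, 2019, Chapter 5).

## A Effective Dimension of the Eigenvalue Likelihood

The proof has three steps. We bound a second moment within one window, turn that bound into a uniform expansion, and combine the windows.

### A.1 A Single Window

Fix any dimension $r\ge1$, and let $\mu$ be the standard Gaussian measure on $\mathbb R^{n\times r}$. For $\xi\in(-1,1)^r$, define
$$L_\xi:=p_{\mathbf 1+\xi}/p_{\mathbf 1},$$
using the likelihoods in dimension $r$. Norms of functions are taken in $L^2(\mu)$.

**Lemma 1.** *There is an absolute constant $c_0\in(0,1/6]$ with the following property. If $a\le c_0/\sqrt n$, $\|\xi\|_\infty\le a$, and $|\sum_i\xi_i|\le a\sqrt r$, then $\|L_\xi\|^2\le2$.*

*Proof.* For symmetric $A,A'$ of operator norm less than one, a Gaussian integral shows that the likelihood ratios of $N(0,I+A)$ and $N(0,I+A')$ against $N(0,I)$ have inner product $\det(I-AA')^{-1/2}$. With $A=\operatorname{diag}(\xi)$, this gives
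$$\|L_\xi\|^2=\mathbb E e^{ng(U)},\qquad g(U):=-\tfrac12\log\det(I-AUAU^\top).$$
Since $A$ is diagonal, we may take $U$ to be Haar on $SO(r)$.

*Reduction to one sample.* On the convex set of matrices with operator norm at most one, the gradient of $g$ has Frobenius norm at most $a^2\sqrt r/(1-a^2)\le2a^2\sqrt r$. By (F4) and Jensen's inequality,
$$\log\mathbb Ee^{ng}\le n\,\mathbb Eg+Cn^2a^4\le n\log\mathbb Ee^{g}+Cn^2a^4.\tag{2}$$
For $r\le2$, the same bound follows from $|g|\le2a^2$ and Hoeffding's lemma.

*One sample.* The quantity $\mathbb Ee^g$ is $\|L_\xi\|^2$ for a single sample $x\in\mathbb R^r$. In that case $L_\xi$ is a function of $y=\|x\|^2/2$. The Laguerre polynomials, defined by
$$\sum_{k\ge0}t^k\mathcal L_k(y)=(1-t)^{-r/2}e^{-ty/(1-t)},$$
form an orthogonal basis for such functions, with
$$\|\mathcal L_k\|^{-2}=\prod_{j=1}^k\frac j{r/2+j-1}\le\big(2\min\{1,k/r\}\big)^k.$$
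Let $\beta_k=\langle L_\xi,\mathcal L_k\rangle$. Taking the expectation of the generating function under $N(0,I+A)$ gives
$$\sum_k\beta_kt^k=\prod_i(1+t\xi_i)^{-1/2}.$$

For $k\ge1$, consider the circle $|t|a=\frac12\sqrt{\min\{1,k/r\}}$. Since $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$, the product has modulus at most
$$\exp\big(\tfrac12|t|a\sqrt r+\tfrac12|t|^2a^2r\big)\le e^{3k/8}$$
on this circle. Cauchy's estimate yields $\beta_k^2\le(9a^2\max\{1,r/k\})^k$. By Parseval's identity,
$$\mathbb Ee^g=\sum_k\frac{\beta_k^2}{\|\mathcal L_k\|^2}\le\sum_k(18a^2)^k\le1+36a^2 .$$
The right side of (2) is therefore at most $36c_0^2+Cc_0^4$. This is at most $\log2$ for small $c_0$. ∎

### A.2 A Uniform Expansion

Let $\mathsf p(k)\le2^k$ be the number of integer partitions of $k$, and let
$$\Xi_r:=\Big\{\xi\in\mathbb R^r:\ \|\xi\|_\infty\le\eta,\ \Big|\sum_i\xi_i\Big|\le\eta\sqrt r\Big\}.$$

**Lemma 2.** *For each $k\ge0$ there are a space $V_k$ of polynomials and a function $F_k\ge0$ with*
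$$\dim V_k\le\mathsf p(k),\qquad\int F_k\,d\mu\le2^{-3k/2},$$
*such that the following holds outside a single null set. For all $\xi\in\Xi_r$,*
$$L_\xi=\sum_{k\ge0}L_{\xi,k},\qquad L_{\xi,k}\in V_k,\qquad\|L_{\xi,k}\|\le4^{-k},\qquad|L_{\xi,k}|\le F_k.$$

*Proof.* Suppose that the rows of $x$ are independent $N(0,I+A)$ vectors. The generating function of the Hermite polynomials then has expectation
$$\mathbb E\exp\big(\langle z,x\rangle-\tfrac12\|z\|_F^2\big)=\exp\big(\tfrac12\operatorname{tr}(zAz^\top)\big).$$
So a Hermite polynomial of odd degree has mean zero, and the mean of one of degree $2k$ is a homogeneous polynomial of degree $k$ in $A$.

Average over $A=U\operatorname{diag}(\xi)U^\top$. Each Hermite coefficient of $L_\xi$ of degree $2k$ becomes a homogeneous polynomial of degree $k$ in $\xi$. It is symmetric because the Haar measure is invariant under permutations. Such polynomials form a space of dimension at most $\mathsf p(k)$.

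Let $L_{\xi,k}$ be the Hermite component of $L_\xi$ of degree $2k$. It follows that the span $V_k$ of these components, as $\xi$ varies, has dimension at most $\mathsf p(k)$. It also follows that $L_{4\xi,k}=4^kL_{\xi,k}$. Lemma 1 applies to $4\xi$, and $L_{4\xi,0}=1$. Orthogonality therefore gives $\|L_{\xi,k}\|\le4^{-k}$.

Choose an orthonormal basis $(f_b)$ of $V_k$, and put $F_k=4^{-k}(\sum_bf_b^2)^{1/2}$. Cauchy–Schwarz gives $|L_{\xi,k}|\le F_k$ and $\int F_k\,d\mu\le4^{-k}\sqrt{\mathsf p(k)}\le2^{-3k/2}$.

Finally, $\sum_kF_k$ is finite almost everywhere. Wherever it is finite, the series converges uniformly in $\xi$. Outside one null set, its sum equals $L_\xi$ for all $\xi$ in a countable dense subset of $\Xi_r$. Both sides are continuous in $\xi$, so they agree on all of $\Xi_r$. ∎

### A.3 Proof of Theorem 1

**Types.** Suppose that the window $I_w$ contains $r_w\ge1$ entries of $\lambda$. Round their mean down to a point
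$$s_w=(1+\eta)^w\Big(1+\frac{\eta j_w}{\lceil\sqrt{r_w}\rceil}\Big),\qquad j_w\in\{0,\dots,\lceil\sqrt{r_w}\rceil-1\}.$$
These entries can then be written as $s_w(\mathbf 1+\xi^w)$ with $\xi^w\in\Xi_{r_w}$. Set $r_w=j_w=0$ for empty windows, and call $\tau=(r_w,j_w)_w$ the *type* of $\lambda$.

Spectra in $\Theta$ meet at most $K'\le CK$ windows. The $2K'$ nonnegative integers $j_w$ and $r_w-j_w$ sum to $d$. So the number of types is at most
$$\binom{d+2K'}{d}\le e^{C\mathcal H},$$
where we used $\binom{d+a+b}d\le\binom{d+a}d\binom{d+b}d$. The number $D$ of occupied windows satisfies $D\le\min\{d,K'\}\le C\mathcal H$, because $\binom{d+K}d\ge2^{\min\{d,K\}}$.

**Combining the windows.** Let $\Lambda_\tau$ be block diagonal with blocks $s_wI_{r_w}$, and define
$$(T_\tau f)(x):=\int_{O(d)}\varphi_{\Lambda_\tau}(xU)\,f\big(xU\Lambda_\tau^{-1/2}\big)\,dU .$$
This operator is linear and positive. The Lebesgue integral of $T_\tau f$ equals the standard Gaussian integral of $f$. The Haar measure is unchanged if we multiply $U$ on the right by an independent block-diagonal Haar matrix. Hence
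$$p_\lambda=T_\tau\Big(\bigotimes_wL_{\xi^w}\Big),\tag{3}$$
where the product is over occupied windows and each factor acts on its own block of columns. By Fubini's theorem, the null sets in Lemma 2 affect only one null set of $x$, independent of $\lambda$.

**Truncation.** Expand each factor in (3) by Lemma 2. Let $\tilde p_\lambda$ be the sum of the terms whose index vector $\mathbf k=(k_w)$ has $|\mathbf k|:=\sum_wk_w\le m$.

For a given type, the omitted terms are bounded by one function, independent of $\lambda$, whose integral is at most
$$\sum_{|\mathbf k|>m}2^{-3|\mathbf k|/2}\le2^{-m}(1-2^{-1/2})^{-D}.$$
The retained terms are combinations of the images under $T_\tau$ of products of basis functions, with coefficients bounded by one. The number of these products is at most
$$\sum_{|\mathbf k|\le m}\prod_w\mathsf p(k_w)\le2^{m/2}\Big(\sum_k\mathsf p(k)2^{-k/2}\Big)^D\le2^{m/2}C^D.$$
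The last series converges because it equals $\prod_{j\ge1}(1-2^{-j/2})^{-1}$.

Now sum over types. We obtain functions $g_1,\dots,g_M$ and $B_0$, and vectors $v(\lambda)\in[-1,1]^M$, such that for all $\lambda\in\Theta$,
$$\tilde p_\lambda=\sum_jv_j(\lambda)g_j,\qquad|p_\lambda-\tilde p_\lambda|\le B_0,$$
and
$$M\le e^{C\mathcal H}2^{m/2},\qquad\int B_0\le e^{C\mathcal H}2^{-m}.$$

**Choosing the members.** We use a barycentric spanner (Awerbuch and Kleinberg, 2004). Choose $\lambda^1,\dots,\lambda^N\in\mathcal A$, with $N\le M$, so that the $v(\lambda^i)$ form a basis of the span of $v(\mathcal A)$ whose absolute determinant is at least half the supremum over such choices. By Cramer's rule, each $v(\lambda)$ with $\lambda\in\mathcal A$ is a combination of this basis with coefficients in $[-2,2]$. Therefore
$$p_\lambda\le B_0+2\sum_i|\tilde p_{\lambda^i}|\le2\sum_ip_{\lambda^i}+(2M+1)B_0 .$$
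Set $B=(2M+1)B_0$, whose integral is at most $3e^{2C\mathcal H}2^{-m/2}$. Choose the least $m$ for which this bound is at most $\varepsilon$. Then $N\le3\sqrt2\,e^{3C\mathcal H}/\varepsilon$. Since $\mathcal H\ge\log2$, the theorem follows after enlarging $C$. ∎

## B Maximum Likelihood and Its Accuracy

### B.1 Proof of Theorem 2

Let $\mathcal A=\{\lambda'\in\mathcal C:\Delta(\lambda,\lambda')\ge u\}$, which we may assume is nonempty. Apply Theorem 1 with $\varepsilon=e^{-u/2}$, and put $W=2\sum_ip_{\lambda^i}+B$.

On the event $\hat\lambda\in\mathcal A$, we have $p_\lambda\le e^{\mathcal H}W$. This event depends only on $\ell$, so its probability can be computed under $p_\lambda$. Hence
$$\Pr(\hat\lambda\in\mathcal A)\le e^{\mathcal H}\int\min\{p_\lambda,W\}\le e^{\mathcal H}\big(2Ne^{-u}+\varepsilon\big)\le e^{C\mathcal H-u/2}.\qquad∎$$

### B.2 Proof of Corollary 1

Let $\lambda,\lambda'\in\mathcal C$ satisfy $\rho(f(\lambda),f(\lambda'))>2\varepsilon$.

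For the first part, test $\lambda$ against $\lambda'$ by asking whether the given estimate is within $\varepsilon$ of $f(\lambda)$. Each error probability is at most $\delta$ for every orientation of the covariance, and hence also after Haar averaging. Thus $\Delta(\lambda,\lambda')\ge\log(1/(2\delta))$.

For the second part, run this test on $b=\lfloor n/m\rfloor$ disjoint batches and take a majority vote. For each orientation, Hoeffding's inequality bounds each error probability by $e^{-b/18}$. Thus $\Delta(\lambda,\lambda')\ge b/18-\log2$.

Both claims now follow from Theorem 2. ∎

### B.3 Separation and Lipschitz Statistics

Let $\sigma=(\sqrt{\ell_1},\dots,\sqrt{\ell_d})$ and $\Phi(\lambda)=\mathbb E_\lambda\sigma$. For statistics of $\sigma$, we may take $X=Z\Lambda^{1/2}$ with $Z$ standard Gaussian. By (F2), $\sigma$ is then an $n^{-1/2}$-Lipschitz function of $Z$.

**Lemma 3.** *For $\lambda,\lambda'\in\Theta$ and every $1$-Lipschitz $f:\mathbb R^d\to\mathbb R$,*
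$$|\mathbb E_\lambda f(\sigma)-\mathbb E_{\lambda'}f(\sigma)|^2\le\frac{8(\Delta(\lambda,\lambda')+1)}n.$$
*The same bound holds for $\|\Phi(\lambda)-\Phi(\lambda')\|_2^2$.*

*Proof.* Let $g$ be the gap between the two means, and compare $f(\sigma)$ with their midpoint. By (F1), this test has total error at most $2e^{-ng^2/8}$. Its total error is also at least $e^{-\Delta}$, which proves the first claim. The second follows by taking $f$ linear. ∎

### B.4 Proof of Theorem 4

We have $\mathcal H\le d\log(1+K)\le Cd\log n$. By Theorem 2, it suffices to prove the error bound for every fixed $\lambda'\in\Theta$ with
$$\Delta(\lambda,\lambda')\le Cd\log n.\tag{4}$$

**The square-root bound.** We may assume $d\le n$. Then $|\sigma_j-\sqrt{\lambda_j}|$ is at most the largest distance of a singular value of $Z/\sqrt n$ from one. By (F3),
$$|\Phi_j(\lambda)-\sqrt{\lambda_j}|\le C\sqrt{d/n},$$
and the same holds for $\lambda'$. Lemma 3 and (4) give
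$$d^{-1/2}\|\sqrt\lambda-\sqrt{\lambda'}\|_2\le C\sqrt{(d+\log n)/n}.$$
The bound follows because all eigenvalues are at most one.

**A resolvent identity.** Put $\gamma=d/n$. We may assume $\gamma\le n^{1/8}$, since otherwise the logarithmic bound is trivial. We use the leave-one-out derivation of the Marchenko–Pastur equation (Silverstein and Bai, 1995).

Let $z_i$ be the columns of $Z$. For $t\ge1$, define
$$G=\frac1n\sum_i\lambda_iz_iz_i^\top,\qquad Q=(G+tI)^{-1},\qquad m_\lambda(t)=\frac1n\mathbb E\operatorname{tr}Q,$$
$$\zeta_t=\frac1d\sum_j\frac{\ell_j}{\ell_j+t}=\frac{n-t\operatorname{tr}Q}d .$$
The statistic $\zeta_t$ is $d^{-1/2}$-Lipschitz in $\sigma$. Lemma 3 and (4) give
$$|\mathbb E_\lambda\zeta_t-\mathbb E_{\lambda'}\zeta_t|\le C\sqrt{\tfrac{\log n}n},\qquad|m_\lambda(t)-m_{\lambda'}(t)|\le C\gamma\sqrt{\tfrac{\log n}n}.\tag{5}$$

Let $Q_i$ be the resolvent with the $i$th term of $G$ removed, and let $a_i=z_i^\top Q_iz_i/n$. The Sherman–Morrison formula gives
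$$\zeta_t=\frac1d\sum_i\frac{\lambda_ia_i}{1+\lambda_ia_i}.$$
Given $Q_i$, the variable $a_i$ has mean $\operatorname{tr}Q_i/n$ and variance at most $2/n$. Interlacing gives $|\operatorname{tr}Q_i-\operatorname{tr}Q|\le1$. By (F1), $\operatorname{tr}Q/n$ has variance at most $\gamma/n^2\le1/n$. Thus $\mathbb E|a_i-m_\lambda(t)|\le4/\sqrt n$.

Define
$$\psi_\lambda(u):=\frac1d\sum_i\frac{\lambda_iu}{1+\lambda_iu}.$$
Each summand is $1$-Lipschitz for $u\ge0$, so
$$|\mathbb E_\lambda\zeta_t-\psi_\lambda(m_\lambda(t))|\le4/\sqrt n.$$
The same holds for $\lambda'$. The function $m_\lambda$ is continuous and tends to zero at infinity, and Jensen's inequality gives $m_\lambda(1)\ge1/(1+\gamma)$. Together with (5), these facts yield
$$|\psi_\lambda(u)-\psi_{\lambda'}(u)|\le Cn^{-1/4}\qquad\text{for }0\le u\le\frac1{1+\gamma}.\tag{6}$$

**From moments to eigenvalues.** Let $\delta_j=\frac1d\sum_i(\lambda_i^j-\lambda_i'^{\,j})$, so that $|\delta_j|\le1$. For $|u|<1$,
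$$\psi_\lambda(u)-\psi_{\lambda'}(u)=\sum_{j\ge1}(-1)^{j-1}\delta_ju^j.$$
Expansion in shifted Chebyshev polynomials gives an absolute constant $A\ge2$ with this property: the absolute coefficients of a polynomial of degree at most $k$, with $k\ge1$, sum to at most $A^k$ times its supremum norm on $[0,1]$. Set
$$b=\frac1{2A^3(1+\gamma)},\qquad k=\Big\lfloor\frac{\log n}{8\log(1/b)}\Big\rfloor .$$
If $k=0$, the claimed bound is trivial. Otherwise, since $n^{-1/4}\le b^{2k}$, inequality (6) shows that the Taylor polynomial of degree $2k$ is bounded by $Cb^{2k}$ on $[0,b]$. Rescaling to $[0,1]$ gives
$$|\delta_j|\le CA^{2k}b^{2k-j}\le CA^{2k}b^k\qquad\text{for }j\le k.$$

We finish by polynomial approximation, as in Kong and Valiant (2017). By Jackson's theorem, every $1$-Lipschitz $f$ on $[0,1]$ with $f(0)=0$ is within $C/k$ of a polynomial of degree $k$. The absolute coefficients of that polynomial sum to at most $CA^k$. By the dual form of the Wasserstein distance,
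$$\frac1d\sum_i|\lambda_i-\lambda_i'|=\sup_f\frac1d\sum_i\big(f(\lambda_i)-f(\lambda_i')\big)\le\frac Ck+C(A^3b)^k\le\frac{C\log(2+\gamma)}{\log n}.\qquad∎$$

## C Competitive Estimation of Densities and Covariances

### C.1 The Upper Bound in Theorem 5

By the chain rule, $\mathcal R(q,\Sigma)$ is the KL divergence from $N(0,\Sigma)^{\otimes n}$ to $q$. Averaging over orientations gives
$$\int\mathcal R(q,U\Sigma U^\top)\,dU=\mathcal R(p_\lambda,\Sigma)+\mathrm{KL}(p_\lambda\|q).\tag{7}$$
The integrand is constant when $q$ is equivariant. So $p_\lambda$ is the best equivariant predictor, and an equivariant $q$ has regret exactly $\mathrm{KL}(p_\lambda\|q)$.

For each occupied window of a type $\tau$, let $F^w=\sum_kF_k$ be the envelope from Lemma 2 in dimension $r_w$. Its integral is at most $2$. By (3), the function $q_\tau=T_\tau(\bigotimes_wF^w)$ dominates every $p_\lambda$ of type $\tau$, and $\int q_\tau\le2^D$.

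Sum over the types of all positive spectra, and define
$$q=\frac1{\mathcal Z}\sum_\tau\pi_\tau q_\tau,\qquad\pi_\tau=\prod_{w:\,r_w>0}\frac1{(1+|w|)^2r_w^3},$$
where $\mathcal Z$ is the normalizing constant. There are at most $r_w$ choices of $j_w$, so
$$\mathcal Z\le\prod_{w\in\mathbb Z}\Big(1+\frac2{(1+|w|)^2}\sum_{r\ge1}r^{-2}\Big)\le C.$$
The density $q$ is rotation invariant, so its conditional densities are equivariant.

For $\lambda\in\Theta$, every occupied window has $|w|\le CK$ and $r_w\le d$. Hence, almost everywhere,
$$\log\frac{p_\lambda}q\le\log\frac{\mathcal Z}{\pi_\tau}\le C\,D_n(\lambda)\log(1+dK).$$
Integrating against $p_\lambda$ proves the bound. ∎

### C.2 Proof of Theorem 6

All quantities that determine the error are rotation invariant. We may therefore take $\Sigma=U\Lambda U^\top$ with $U$ Haar, so that $X\sim p_\lambda$.

Let $q\propto\sup_{\lambda\in\Theta}p_\lambda$ be the normalized maximum likelihood density (Shtarkov, 1987). For $\lambda'\in\Theta$, define
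$$h_t(\lambda')=\int\Big(\sqrt{p_{\lambda'}(x\mid X^t)}-\sqrt{q(x\mid X^t)}\Big)^2dx,$$
$$v_t(\lambda')=\max_{A=A^\top,\ \|A\|_F=1}\ \operatorname{Var}_{x\sim p_{\lambda'}(\cdot\mid X^t)}(x^\top Ax).$$

**Both quantities are small on average at the truth.** Squared Hellinger distance is at most KL divergence. The chain rule and (1) therefore give
$$\sum_{t<n}\mathbb Eh_t(\lambda)\le C\mathcal H.$$

Next, condition on $X^t$, and let $A$ attain $v=v_t(\lambda)$. Put $W=X_{t+1}^\top AX_{t+1}$, and let $u$ be the conditional variance of $\langle A,\Sigma\rangle$. Given $\Sigma$, the variable $W$ has mean $\langle A,\Sigma\rangle$ and variance at most $2$. Hence $u\ge v-2$, and
$$\operatorname{Cov}\big(\langle A,\Sigma_{t+1}^\lambda\rangle,W\mid X^t\big)=\operatorname{Cov}\big(\langle A,\Sigma\rangle,W\mid X^t\big)=u .$$
Cauchy–Schwarz now gives
$$\mathbb E\big[\|\Sigma_{t+1}^\lambda-\Sigma_t^\lambda\|_F^2\mid X^t\big]\ge u^2/v\ge2u-v\ge v-4.$$
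The sequence $\Sigma_t^\lambda$ is a martingale with squared norm at most $d$. Summing over $t$ yields
$$\sum_{t<n}\mathbb Ev_t(\lambda)\le d+4n.$$

**The estimator.** Let
$$Y_t(\lambda')=\frac{n\,h_t(\lambda')}{\mathcal H}+\frac{v_t(\lambda')}{1+d/n}.$$
This is continuous in $\lambda'$ and invariant under rotations of the data. Let $\tilde\lambda_t$ be the first point of a fixed countable dense subset of $\Theta$ at which $Y_t$ is within one of its infimum. Set $\hat\Sigma_t=\Sigma_t^{\tilde\lambda_t}$, which is equivariant.

We have shown that $\mathbb EY_T(\lambda)\le C$. So with probability at least $1-\delta$, both $Y_T(\lambda)$ and $Y_T(\tilde\lambda_T)$ are at most $C/\delta$. On this event, the predictive densities under $\lambda$ and $\tilde\lambda_T$ have squared Hellinger distance
$$h\le\frac{C\mathcal H}{n\delta}\le\frac12,$$
where the last step uses the assumption on $\delta$. Under each density, every unit quadratic form has variance at most $V=C(1+d/n)/\delta$.

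Fix such a form, let $g$ be the gap between its two means, and center it at their midpoint. Cauchy–Schwarz gives $g^2\le2h(2V+g^2/2)$, and hence $g^2\le8hV$. The two predictive densities have second-moment matrices $\Sigma_T^\lambda$ and $\hat\Sigma_T$. Maximizing over the form gives $\|\hat\Sigma_T-\Sigma_T^\lambda\|_F^2\le8hV$, as required. ∎

## D Lower Bounds

### D.1 A Family of Resolvable Spectra

Write $k=k_*$. We may assume $k\ge1$, so $n$ is large if $c_1$ is small. We place $d-k$ eigenvalues at $1/\kappa$ and vary the other $k$.

Let $Z_0$ be a standard Gaussian $n\times(d-k)$ matrix, and let $G_0=Z_0Z_0^\top/(\kappa n)$. By (F3) and the assumption on $\kappa$,
$$\Pr(\|G_0\|_{\rm op}>1/8)\le e^{-n/2}.$$
Let $\bar G_0$ be $G_0$ with its eigenvalues capped at $1/8$, and define
$$m(z)=\frac1n\mathbb E\operatorname{tr}(zI-\bar G_0)^{-1},\qquad z\in[1/4,1].$$
On this interval, $1\le m\le8$ and $1\le-m'\le64$.

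Put $h=1/(8k)$ and $b_j=1-(4j-2)h$. For $u$ in the cube $\mathcal Q=\prod_{j\le k}[b_j-h,b_j+h]$, define $\lambda(u)\in\Theta$ by
$$\lambda_j(u)=1/m(u_j^2)\quad(j\le k),\qquad\lambda_j(u)=1/\kappa\quad(j>k).$$
This inverts the usual relation between a population spike and its sample location (Baik and Silverstein, 2006).

**Lemma 4.** *For every $u\in\mathcal Q$ and $j\le k$, under the spectrum $\lambda(u)$,*
$$\Pr(|\sigma_j-u_j|\le h/4)\ge0.96\qquad\text{and}\qquad|\Phi_j(\lambda(u))-u_j|\le h/2.$$

*Proof.* Write $XX^\top/n=G_0+Y\Lambda_1Y^\top$. Here $\Lambda_1$ contains the first $k$ eigenvalues, and $\sqrt n\,Y$ is an independent standard Gaussian $n\times k$ matrix. Fix one of the two thresholds $z=(u_j\pm h/4)^2$.

Suppose that $G_0=\bar G_0$. Conjugating by $(zI-G_0)^{-1/2}$ and using Sylvester's law of inertia shows that the number of sample eigenvalues above $z$ equals the number of positive eigenvalues of
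$$Y^\top(zI-\bar G_0)^{-1}Y-\Lambda_1^{-1}=J+W,$$
where
$$J=\operatorname{diag}\big(m(z)-m(u_i^2)\big),\qquad W=Y^\top(zI-\bar G_0)^{-1}Y-m(z)I .$$
The entry $J_{ii}$ is positive exactly when $u_i^2>z$, and
$$|J_{ii}|\ge|u_i-\sqrt z|\ge\tfrac h4\max\{1,|i-j|\}.$$

Given $G_0$, each entry of $W$ has variance at most $C/n$. The conditional mean of $W$ is $(\frac1n\operatorname{tr}(zI-\bar G_0)^{-1}-m(z))I$. By (F1) and (F2), this scalar has second moment at most $C/n^2$. Thus every entry of $W$ has second moment at most $C/n$, and
$$\mathbb E\big\||J|^{-1/2}W|J|^{-1/2}\big\|_F^2\le\frac Cn\Big(\sum_i\frac1{|J_{ii}|}\Big)^2\le\frac{Ck^2\log^2(2k)}n\le0.01$$
for small $c_1$.

When this norm is less than one, $J+W$ and $J$ have the same inertia. So with probability at least $0.98-e^{-n/2}\ge0.96$, exactly $j-1$ sample eigenvalues exceed the upper threshold and exactly $j$ exceed the lower one. This proves the first claim.

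Since $\operatorname{Var}\sigma_j\le1/n$, the variable $\sigma_j$ is within $2/\sqrt n$ of its mean with probability at least $3/4$. The two events intersect, and $2/\sqrt n\le h/4$ for small $c_1$. This proves the second claim. ∎

### D.2 The Lower Bound in Theorem 5

Choose $u_j=b_j\pm h$ with independent uniform signs, and draw $X\sim p_{\lambda(u)}$. By Lemma 4, comparing $\sigma_j$ with $b_j$ recovers the $j$th sign with probability at least $0.96$.

The binary Fano inequality gives $I(u_j;X)\ge1/2$, in nats. Since the signs are independent, $I(u;X)\ge k/2$. Every density $q$ therefore satisfies
$$\mathbb E_u\,\mathrm{KL}(p_{\lambda(u)}\|q)\ge I(u;X)\ge k/2.$$
By (7), some choice of $u$ and of orientation gives regret at least $k/2$. ∎

### D.3 Proof of Theorem 3

Let $\phi(u)$ consist of the first $k$ coordinates of $\Phi(\lambda(u))$. This map is continuous, and Lemma 4 gives $\|\phi(u)-u\|_\infty\le h/2$.

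If $\|y-b\|_\infty\le h/2$, the map $u\mapsto y+u-\phi(u)$ sends $\mathcal Q$ into itself. Brouwer's theorem then gives a point $u$ with $\phi(u)=y$. So $\phi(\mathcal Q)$ has volume at least $h^k$.

Divide $\mathcal Q$ into equal closed cubes of side $s\in[c_2/(2\sqrt n),\,c_2/\sqrt n]$, where $c_2$ is a small constant. There are $(2h/s)^k$ of them, so the image of one has volume at least $(s/2)^k$. A Euclidean ball of radius $s\sqrt k/100$ has volume at most $(s/20)^k$. That cube therefore contains $10^k$ points whose images are pairwise at least $s\sqrt k/100$ apart.

Each $\log\lambda_j(u)$ is $C$-Lipschitz in $u_j$. Hence the laws $N(0,\operatorname{diag}\lambda(u))^{\otimes n}$ at these points have pairwise KL divergence at most $Cnks^2\le k/2$, for small $c_2$. By Fano's inequality, any rule for identifying a uniformly chosen point fails with probability at least
$$1-\frac{k/2+\log2}{k\log10}>\frac13 .$$

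Apply this to the rule that selects the point whose image is nearest to the first $k$ coordinates of $\Phi(\tilde\lambda)$. For some $\lambda=\lambda(u)$, with probability at least $1/3$,
$$\|\Phi(\tilde\lambda)-\Phi(\lambda)\|_2\ge s\sqrt k/200 .$$
On this event, Lemma 3 gives $\Delta(\lambda,\tilde\lambda)\ge ck-1$. ∎
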